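\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\rmd}{\mathrm d}

\title{Partial Synchronization by Common Noise:\\ Coverings and the Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-degenerate stochastic differential equation on a closed manifold with negative top Lyapunov exponent has a random point attractor consisting of finitely many points. We determine which numbers $N$ of points can occur. Every such system is a tower of synchronizing fibre bundles and finite coverings, $N$ is the product of the covering degrees, and every tower is realized. In particular, $N$ divides the Euler characteristic. No assumption is made on symmetries or on the two-point motion.

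On even-dimensional spheres, the only form of partial synchronization is therefore the one seen in the Random Quadratic Form of Engel and Shalova: two points exchanged by an involution. On odd-dimensional spheres we construct Brownian motions with any prescribed $N$. For stable analytic gradient Brownian flows we prove that $N$ is the number of global minimizers of a typical sample of the random potential.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $M$ be a closed connected manifold of positive dimension. We consider the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\rmd X_t=V_0(X_t)\,\rmd t+\sum_{i=1}^m V_i(X_t)\,\partial W^i_t ,
\end{equation}
with smooth vector fields $V_i$, independent Brownian motions $W^i$ and the Stratonovich differential $\partial$. Its flow is denoted by $\varphi_t$. We call the system \emph{stable} if
\begin{itemize}
\item[(H1)] the Lie algebra generated by $V_1,\dots,V_m$ spans every tangent space,
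\item[(H2)] $\Prob(\diam\varphi_t(U)\to0)>0$ for some non-empty open set $U$.
\end{itemize}
Every elliptic SDE satisfies (H1). By the stable manifold theorem \cite{Car85}, (H2) holds whenever the top Lyapunov exponent $\Lambda$ is negative.

Le Jan \cite{LJ87} showed that the trajectories of a stable system gather around a random set $A(\omega)$ with a deterministic finite number $N=N(M)$ of points. The case $N=1$ is \emph{synchronization}, and the case $N>1$ is \emph{partial synchronization}. His theorem does not identify $N$. The purpose of this paper is to find the mechanism which produces it.

\subsection{Random gradient flows}
An immersion $f=(f_1,\dots,f_m):M\to\R^m$ induces a metric on $M$ and a random potential $\langle f,\partial W_t\rangle$ which is white in time. The gradient flow of this potential is
\begin{equation}\label{eq:grad}
\rmd X_t=-\sum_{i=1}^m\nabla f_i(X_t)\,\partial W^i_t .
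\end{equation}
Its one-point motion is a Brownian motion, and it is known as a gradient Brownian flow \cite{CCE86}. The choice $f(x)=xx^T/\sqrt2$ on the sphere gives the Random Quadratic Form (RQF). Engel and Shalova \cite{ES26} proved that its attractor is an antipodal pair. They observed that a typical quadratic form also has two minimizers, and that the same agreement holds for linear potentials, with one minimizer and one attracting point.

\subsection{Motivation: counting clusters}
The RQF was proposed as a model of tokens passing through random feed-forward layers, so that $N$ is the number of token clusters. It raises three questions. Is partial synchronization always due to a deterministic structure, such as the symmetry $x\mapsto-x$? Is the agreement between attractors and minimizers a general fact? And can a Brownian motion on a sphere of dimension at least two form more than two clusters? The last question is stated as open in \cite[Section 4.1]{Sha26}. We answer all three for stable systems.

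\subsection{Related work}
\paragraph{Synchronization by noise}
Conditions for $N=1$ are given in \cite{Bax91,FGS17,New14,New15}. They ask, in various forms, that pairs of points can be brought together. Locally contracting random maps are studied in \cite{Mal17,BM24}. For isotropic flows on spheres the distance between two points is itself a diffusion, which permits an explicit analysis \cite{Rai99,CGS16}. The neural network models of \cite{ES26,Sha26,ABG26} use isotropic noise and lead to one or two points.

\paragraph{Structure of partial synchronization}
The closest predecessor of our result is Antonov's theorem \cite{Ant84}, see also \cite{KN04,Mal17}: on the circle, a minimal partially synchronizing system is a finite cover of a synchronizing one. Its proofs use the cyclic order. In the homogeneous setting, finite covers of flag manifolds appear in Furstenberg's boundary theory \cite{Fur63}. For countable state spaces see \cite{CEO25}. We are not aware of an earlier topological restriction on $N$ for general SDEs on closed manifolds of dimension at least two.

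\paragraph{Topological dynamics and automata}
Our towers are smooth analogues of the proximal-isometric towers of Ellis, Glasner and Shapiro \cite{EGS75}. The abstract theory builds a tower on an extension of the given system, whereas we need one on $M$ itself. We use that every possible attractor is a transversal to every possible partition into basins. The finite version of this fact is familiar from the road colouring problem \cite{Tra09}. The new ingredient is an analysis of the boundaries of the basins (Lemma \ref{lem:walls}).

\subsection{Main results}
\begin{definition}[Tower]
A \emph{tower of degree $N$} on $M$ is a chain of closed connected manifolds
\begin{equation}\label{eq:tower}
M=M_\ell\to Y_\ell\to M_{\ell-1}\to\dots\to M_1\to Y_1\to M_0=\{\mathrm{pt}\},
\end{equation}
where $Y_j\to M_{j-1}$ is a smooth bundle with connected fibre $F_j$ of positive dimension, $M_j\to Y_j$ is a covering of degree $k_j\ge1$, and $k_1\cdots k_\ell=N$.
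\end{definition}

The first statement summarizes Theorems \ref{th:tower}, \ref{th:realize} and \ref{th:spheres}.

\begin{theorem}[Classification of partial synchronization]
A stable system with $N$ attracting points exists on $M$ if and only if $M$ has a tower of degree $N$. Moreover,
\begin{itemize}
\item each such system descends along a tower of degree $N$ and synchronizes within the fibres of every bundle $Y_j\to M_{j-1}$,
\item $N$ divides the Euler characteristic $\chi(M)$,
\item on an even-dimensional sphere $N\le2$, with equality exactly when the system commutes with a free involution,
\item on an odd-dimensional sphere every $N$ occurs for a system whose one-point motion is the standard Brownian motion.
\end{itemize}
\end{theorem}

The second statement is part of Theorem \ref{th:grad}.

\begin{theorem}[Attractors and minimizers]
Let $f$ be a real analytic immersion and let \eqref{eq:grad} be stable. Then there is a deterministic covering $M\to Y$ such that $A(\omega)$ is almost surely one of its fibres, and so is the set of global minimizers of $\langle\xi,f\rangle$ for almost every $\xi\in\R^m$.
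\end{theorem}

Section \ref{sec:example} shows by an example why towers are needed. Section \ref{sec:background} collects the tools. The theorems are proved in Section \ref{sec:main}, and their limits are discussed in Section \ref{sec:discussion}.

\section{A Two-Point Attractor without Symmetry}\label{sec:example}
Antonov's theorem does not extend literally to dimension two. On $(\R/2\pi\Z)^2$ put $c(x)=2+\cos x$ and consider
\[
\rmd x=\cos 2x\,\partial W^1+\sin 2x\,\partial W^2,\qquad
\rmd y=c(x)\big(\cos y\,\partial W^3+\sin y\,\partial W^4\big).
\]
This SDE is elliptic. Its linearization is triangular with exponents $-2$ and $-9/4$. The difference $\delta$ of two $x$-coordinates is a bounded martingale with quadratic variation $2(1-\cos2\delta)\,\rmd t$, so it converges to a multiple of $\pi$. Similarly, two points with the same $x$-coordinate approach each other. Thus the chain
\[
(\R/2\pi\Z)^2\to\R/2\pi\Z\to\R/\pi\Z\to\{\mathrm{pt}\}
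\]
consists of a double covering between two synchronizing bundles, and $N=2$ by Lemma \ref{lem:count} below.

A diffeomorphism preserving $V_1,\dots,V_4$ preserves $[V_1,V_2]=2\partial_x$ and $[V_3,V_4]=c^2\partial_y$. It then preserves the functions $\cos y/c$ and $\sin y/c$, hence $y$, $c$ and $\partial_xc$. So it is the identity. The system has no symmetry, and it is not a double cover of any other system.

\section{Background on Random Dynamical Systems}\label{sec:background}
\subsection{SDEs and controllability}
We realize \eqref{eq:sde} as a random dynamical system $\varphi_t=\varphi(t,\omega,\cdot)$ over the two-sided Wiener shift $\theta_t$, see \cite{Arn98}. Let $G$ be the group generated by the flows $e^{tV_i}$ with $t\in\R$ and $i\ge1$. We use two classical facts.
\begin{itemize}
\item By the support theorem \cite{SV72}, a closed subset of $M^n$ is almost surely forward invariant under the $n$-point motion if and only if it is forward invariant under the flows of all fields $V_0+\sum c_iV_i$, $c\in\R^m$. Letting $c_i\to\pm\infty$ shows that such a set is $G$-invariant.
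\item Under (H1) there is a unique stationary measure $\rho$. It has full support, and $\Prob(\varphi_1x\in U)>0$ for all $x$ and all non-empty open $U$ \cite{SV72,IK74}.
\end{itemize}

\begin{lemma}[Small moves]\label{lem:moves}
Under (H1) there are a ball $O\subset\R^L$ around $0$ and a smooth family $(g_\tau)_{\tau\in O}$ in $G$, with $g_0=\mathrm{id}$, such that $\tau\mapsto g_\tau x$ and $\tau\mapsto g_\tau^{-1}x$ are submersions for every $x$. Consequently $G$ is transitive, and
\begin{itemize}
\item[(a)] for $C\subset M$ finite and $D\subset M$ open and dense, the set $\{\tau:g_\tau C\subset D\}$ is open and dense in $O$,
\item[(b)] for $f$ bounded and Borel and $\eta\in C_c^\infty(O)$, the function $f^\eta(x)=\int f(g_\tau x)\eta(\tau)\,\rmd\tau$ is smooth.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the vector fields which at every point lie in the span of the $g_*V_i$, $g\in G$, $i\ge1$. They form a $G$-invariant space. By differentiation it is invariant under each $[V_i,\cdot\,]$, so it contains the Lie algebra in (H1). By compactness, finitely many fields $X_1,\dots,X_L$ of the form $g_*V_i$ span every tangent space. Put $g_\tau=e^{\tau_1X_1}\cdots e^{\tau_LX_L}$ and take $O$ small. Submersions are open, which gives (a) and, as $M$ is connected, transitivity. For (b), use $g_\tau x$ locally as part of the integration variables.
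\end{proof}

\subsection{Random attractors and basins}
The sample measures $\mu_\omega=\lim_{t\to\infty}\varphi(t,\theta_{-t}\omega,\cdot)_*\rho$ exist almost surely, depend only on the past, and satisfy $(\varphi_t)_*\mu_\omega=\mu_{\theta_t\omega}$. They are either almost surely atomless, or almost surely uniform on a set $A(\omega)$ of constant finite cardinality $N$; see \cite{LJ87} and \cite[Section 3]{New15}. Under (H2) the measure $\mathbb E[\mu_\omega\otimes\mu_\omega]$ gives the diagonal a mass of at least $\rho(U)^2\,\Prob(\diam\varphi_tU\to0)>0$, so the second case holds.

Let $M^{(n)}$ be the space of subsets of $M$ with exactly $n$ points. Let $\K(M)\subset M^{(N)}$ be the support of the law of $A$. The next lemma is essentially known \cite{LJ87,New15}; we prove it in the form that we need.

\begin{lemma}[Basins]\label{lem:basins}
For a stable system the following hold.
\begin{itemize}
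\item[(i)] $\K(M)$ is compact, and almost surely $\varphi_t\K(M)\subset\K(M)$ for all $t\ge0$.
\item[(ii)] For each $x$, almost surely there are a neighbourhood $U$ of $x$ and a point $a\in A(\omega)$ with $\diam\varphi_t(U\cup\{a\})\to0$.
\item[(iii)] For $A^*\in\K(M)$ and almost every $\omega$ there are times $t_l\to\infty$, an open dense set $D\subset M$ and a locally constant surjection $u:D\to A^*$ such that $\varphi_{t_l}\to u$ pointwise on $D$.
\end{itemize}
\end{lemma}
\begin{proof}
Say that a set \emph{contracts} if the diameter of its image tends to zero. Every point has a neighbourhood which $\varphi_1$ maps into the open set of (H2) with positive probability. By compactness there are $\varepsilon,c>0$ such that every set of diameter at most $\varepsilon$ contracts with probability at least $c$.

(i) If $N>1$, the smallest gap in $A(\theta_l\omega)$, $l\in\mathbb N$, is a stationary positive sequence, so almost surely it does not tend to zero. Since $A$ is independent of the future, its points are $\varepsilon$-separated. This gives compactness. Invariance follows from $\varphi_tA\in\K(M)$ by independence and continuity.

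(ii) Given the noise up to time $l$, the probability that $x$ has a contracting neighbourhood is at least $c$. By L\'evy's zero-one law, $x$ has one almost surely. By the definition of $\mu_\omega$, the integral $\int\dist(\varphi_ly,\varphi_lA)\,\rho(\rmd y)$ tends to zero in probability, hence almost surely along a subsequence. As $\rho$ has full support, $\dist(\varphi_lx,\varphi_lA)<\varepsilon/2$ for infinitely many $l$. At these times the event in (ii) has conditional probability at least $c$, and L\'evy's law applies again.

(iii) Let $D$ be the set of all points with the property in (ii). It is open. Almost surely it contains a countable dense set and, by independence, $A(\omega)$. By ergodicity of $\theta_1$ we can choose $t_l$ with $\varphi_{t_l}A\to A^*$. Pass to a subsequence along which each point of $A$ converges.
\end{proof}

\subsection{Factors}
A \emph{factor} is a surjective submersion $p:M\to B$ under which $V_0,\dots,V_m$ project to vector fields on $B$. We allow $B$ to be a point. By Ehresmann's theorem $p$ is a fibre bundle. If the system on $M$ is stable, so is the one on $B$. Collapsing the connected components of the fibres writes $p$ as a factor with connected fibres followed by a finite covering.

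The sample measures on $B$ are $p_*\mu_\omega$. Hence every point of the attractor of $B$ has exactly $n=N(M)/N(B)$ preimages in $A(\omega)$. We call $p$ \emph{synchronizing} if $n=1$.

\begin{lemma}[Counting along factors]\label{lem:count}
A factor of a stable system is synchronizing if and only if any two points in one fibre almost surely approach each other. For a covering of degree $k$ we have $n=k$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basins}(ii), points of one fibre are asymptotic to points of $A$. By Lemma \ref{lem:basins}(i) for $B$, these points of $A$ lie in one fibre. If $n=1$ they coincide. If $n>1$, a member of $\K(M)$ contains two points of one fibre, and these stay apart. For a covering, the $k$ points of a fibre stay uniformly apart, so $n\ge k$; clearly $n\le k$.
\end{proof}

\begin{lemma}[Factors from observables]\label{lem:quotient}
Assume (H1). Let $\mathcal A\subset C^\infty(M)$ be a closed linear subspace which is invariant under composition with $G$ and with $e^{tV_0}$, $t\ge0$. Identify $x$ and $y$ if $f(x)=f(y)$ for all $f\in\mathcal A$. Then the quotient map is a factor.
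\end{lemma}
\begin{proof}
By transitivity, the dimension $r$ of $\{\rmd f(x):f\in\mathcal A\}$ is constant. Choose $h\in\mathcal A^r$ of rank $r$ at $x$, and let $y$ be equivalent to $x$. Since $h(g_\tau x)=h(g_\tau y)$, the rank at $y$ is also $r$. On fixed neighbourhoods of $x$ and of $y$, every $f\in\mathcal A$ is a function of $h$. It is the same function near both points, because $f(g_\tau x)=f(g_\tau y)$. So near $(x,y)$ the relation is given by $h(x')=h(y')$. It is thus a closed submanifold of $M\times M$ which projects submersively to $M$. By Godement's criterion \cite[Part II, Chapter III]{Ser92}, the quotient is a manifold and the quotient map is a submersion. The maps $h$ give charts, and $V_i\mathcal A\subset\mathcal A$, so each $V_i$ projects.
\end{proof}

\section{Main Results}\label{sec:main}
The core of the paper is Section \ref{sec:obs}, which constructs one synchronizing observable. Section \ref{sec:tower} iterates this construction and proves the converse. Sections \ref{sec:spheres} and \ref{sec:grad} treat spheres and gradient flows.

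\subsection{Synchronizing observables}\label{sec:obs}
Fix a stable system and a factor $p:M\to B$, and let $n=N(M)/N(B)$. Almost surely $A(\omega)$ consists of $N(B)$ sets of $n$ points, lying in uniformly separated fibres. By passing to limits, the same holds for every member of $\K(M)$. We call these $n$-point sets \emph{clusters}. They form a compact set $\K\subset M^{(n)}$.

\begin{theorem}[Existence of a synchronizing observable]\label{th:obs}
Suppose that the fibres of $p$ are connected and of positive dimension. Then there is a smooth function on $M$ which is constant on every cluster and non-constant on some fibre.
\end{theorem}

When $B$ is a point, this gives a non-constant smooth $f$ such that $f(\varphi_tx)-f(\varphi_ty)\to0$ almost surely, for all $x,y$.

To prove the theorem we study the local coordinates which several points of a cluster have in common. Those common to all $n$ points define a foliation. We then show that there is a useful global function which is constant on its leaves, and we sum this function over clusters.

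Let $S$ be the semigroup of diffeomorphisms mapping $\K$ into itself. It contains $\varphi_t$ almost surely, by Lemma \ref{lem:basins}(i). By the support theorem it contains $G$ and $e^{tV_0}$, $t\ge0$. In particular, every point of $M$ lies in a cluster.

\begin{lemma}[Moving clusters]\label{lem:prox}
Let $C,C',C^*$ be clusters with $C\cap C'\ne\emptyset$. Then there are $s_l\in S$ with $s_lC\to C^*$ and $s_lC'\to C^*$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:basins}(iii) to some $A^*\supset C^*$. Choose $g\in G$ which moves $C\cup C'$ into $D$ and a common point into $u^{-1}(C^*)$, and put $s_l=\varphi_{t_l}g$. By compactness of $\K$, both limits are clusters. They are contained in $A^*$ and meet $C^*$. Since a cluster lies in a single fibre, both equal $C^*$.
\end{proof}

Write $[n]=\{1,\dots,n\}$. Given a labelled cluster $C=\{a_1,\dots,a_n\}$, we label its images $sC$ and nearby clusters $C'=\{a_1',\dots,a_n'\}$ accordingly. As $C'$ ranges over a neighbourhood of $C$, the point $a_i'$ covers a neighbourhood of $a_i$, because each $g_\tau C$ is a cluster.

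\begin{definition}[Shared functions]
Let $\emptyset\ne I\subset[n]$. A family $(f_i)_{i\in I}$ of smooth germs at the points $a_i$ is \emph{shared by $I$ at $C$} if, for every cluster $C'$ near $C$, the value $f_i(a_i')$ does not depend on $i\in I$. For $i\in I$ let $E_i(C,I)\subset T^*_{a_i}M$ be the space of differentials $\rmd f_i(a_i)$ of shared families. For $i\notin I$ put $E_i(C,I)=0$.
\end{definition}

Differentiating $f_i(g_\tau a_i)=f_j(g_\tau a_j)$ shows that $\rmd f_i(a_i)=0$ if and only if $\rmd f_j(a_j)=0$. Hence $r(C,I)=\dim E_i(C,I)$ is the same for all $i\in I$.

\begin{lemma}[Shared coordinates]\label{lem:shared}
\leavevmode
\begin{itemize}
\item[(i)] $r(C,I)$ is locally constant in $C$, and $E_i(C,I)=s^*E_i(sC,I)$ for $s\in S$.
\item[(ii)] There is a shared family $(h_i)_{i\in I}$ of submersions to $\R^{r(C,I)}$ such that $E_i(C',I)=\spn \rmd h_i(a_i')$ for $i\in I$ and all $C'$ near $C$.
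\item[(iii)] $E_i(C,[n])$ depends only on the point $a_i$. These spaces form the conormal bundle of a smooth foliation $\mathcal L$, and every $s\in S$ permutes its leaves.
\end{itemize}
\end{lemma}
\begin{proof}
A family shared at $C$ is shared at nearby clusters, so $r(\cdot,I)$ is lower semicontinuous. A family shared at $sC$ pulls back to one shared at $C$, so $E_i(C,I)\supset s^*E_i(sC,I)$. Put $R(C)=\sum_Ir(C,I)$. For any two clusters $C,C^*$, Lemma \ref{lem:prox} gives
\[
R(C^*)\le\liminf_l R(s_lC)\le R(C).
\]
Thus $R$ is constant, and (i) follows term by term. For (ii), take shared families whose differentials form a basis at $C$.

If two clusters contain $x$, Lemma \ref{lem:prox} moves both into one neighbourhood on which (ii) holds. There they assign the same space to the image of $x$. By (i) they assign the same space to $x$. The rest of (iii) follows from (i) and (ii).
\end{proof}

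Let $r_0$ be the codimension of $\mathcal L$; the values $0$ and $\dim M$ are allowed. Note that $E_i(C,I)\supset E_i(C,[n])$ for $i\in I$. Near $a_i$, the plaques of $\mathcal L$ are the level sets of the map $h_i$ associated with $I=[n]$. Therefore, for $C',C''$ near $C$,
\begin{equation}\label{eq:plaques}
\text{if $a_j',a_j''$ lie on one plaque for some $j$, then so do $a_i',a_i''$ for every $i$.}
\end{equation}

The idea of the next lemma is that when one point of a cluster leaves a basin, another one must enter it at the same moment. The points which cross a wall together therefore share a coordinate.

\begin{lemma}[Walls follow the leaves]\label{lem:walls}
Suppose $r_0<\dim M$. Then there are a closed union of leaves $T$ and a cluster which has one point in the interior of $T$ and another point outside $T$.
\end{lemma}
\begin{proof}
\emph{Step 1: rich subsets.} Let $k$ be the largest cardinality of a set $I$ such that $r(C,I)>r_0$ for some labelled cluster $C$. Singletons have $r=\dim M$, while $r(C,[n])=r_0$. So $1\le k<n$. Call $I$ \emph{rich} at $C$ if $|I|=k$ and $r(C,I)>r_0$. By Lemma \ref{lem:shared}(i), richness is locally constant and $S$-invariant. By Lemma \ref{lem:prox}, every cluster has a rich subset.

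For $x\in M$, let $\mathcal E_x$ consist of the zero space and all spaces $E_i(C,I)$ with $a_i=x$ and $I$ rich. This set is finite, by Lemma \ref{lem:shared}(ii) and compactness of $\K$. We have $\mathcal E_{g_\tau x}=(g_\tau)_*\mathcal E_x$, so $\mathcal E=\bigcup_x\mathcal E_x$ is a finite covering of $M$ inside the Grassmann bundles of $T^*M$. For $I$ rich and $i\in I$, the local sheet through $E_i(C,I)$ is $\spn\rmd h_i$.

\emph{Step 2: a section defined by the basins.} Fix $A^*$, $D$, $u$ and $s_l=\varphi_{t_l}\in S$ as in Lemma \ref{lem:basins}(iii). Choose a rich subset of each cluster in $A^*$, and let $A^+\subset A^*$ be the union of these subsets. For a cluster $C\subset D$, the clusters $s_lC$ converge to a cluster in $A^*$. Hence
\[
I(C)=\{i:u(a_i)\in A^+\}
\]
is rich at $C$. Let $D'$ be the union of all clusters contained in $D$. It is open and dense by Lemma \ref{lem:moves}(a). On $D'$ define
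\[
\sigma(a_i)=E_i(C,I(C)).
\]
This does not depend on the cluster $C\subset D$ through the given point. Indeed, two such clusters have the same limit under $s_l$, and Lemma \ref{lem:shared}(i),(ii) applies. Since $I(g_\tau C)=I(C)$ for small $\tau$, the map $\sigma$ is a continuous section of $\mathcal E$ over $D'$.

By a \emph{chart} we now mean a foliation box for $\mathcal L$ over which $\mathcal E$ is trivial. Call a chart \emph{regular} if, on each plaque, all values of $\sigma$ lie in one sheet. Let $Z$ be the complement of the union of the regular charts. It is closed and disjoint from $D'$. Steps 3--5 show that $Z=\emptyset$.

\emph{Step 3: every chart meeting $Z$ has a plaque which meets both $Z$ and $M\setminus Z$.} Such a chart is not regular, so $\sigma$ takes values in two sheets on some plaque. The same then holds on all nearby plaques. By Baire's theorem, one of them, say $Q$, has $Q\cap D'$ dense in $Q$. Suppose $Q\cap Z=\emptyset$. Then the sheet of $\sigma$ is constant on $Q\cap D'$ near each point of $Q$. By density and connectedness it is constant on $Q\cap D'$, a contradiction. So $Q$ meets $Z$, and it also meets $D'$.

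\emph{Step 4: a smallest wall gives a shared coordinate.} Assume $Z\ne\emptyset$. Choose a cluster $C$ for which $J=\{i:a_i\in Z\}$ is non-empty and has the smallest possible cardinality. Since $Z$ is closed, minimality implies
\begin{equation}\label{eq:wall}
\{i:a_i'\in Z\}\in\{\emptyset,J\}\qquad\text{for all $C'$ near $C$.}
\end{equation}
Choose $\delta_0>0$ and an open neighbourhood $\mathcal U$ of $C$ in $\K$ such that $r(\cdot,J)$ is constant on $\mathcal U$, and \eqref{eq:wall} holds on $g_\tau g_{\tau'}\mathcal U$ for $|\tau|,|\tau'|\le\delta_0$. For $0<\delta\le\delta_0$, the set $Z_\delta=\bigcup_{|\tau|\le\delta}g_\tau^{-1}Z$ is a closed neighbourhood of $Z$. Let $\eta$ be a smooth probability density supported in $|\tau|\le\delta_0$. By \eqref{eq:wall}, the smooth function $f=(\mathbf 1_{Z_\delta})^\eta$ is shared by $J$ at every cluster in $\mathcal U$.

Fix $j\in J$ and suppose that $r(C,J)=r_0$. Then $E_j(\cdot,J)=E_j(\cdot,[n])$ on $\mathcal U$. So $f$ is constant on the plaques of a chart around $a_j$ which does not depend on $\delta$ or $\eta$. By Step 3, one of these plaques contains points $x\in Z$ and $y\notin Z$. Taking first $\delta$ and then the support of $\eta$ small gives $f(x)=1$ and $f(y)=0$, a contradiction. Hence $r(C,J)>r_0$, and therefore $|J|\le k$.

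\emph{Step 5: gluing two rich subsets across the wall.} Let $(h_i)$ be the coordinates shared by $[n]$ at $C$, and let $O'\subset O$ be a small ball around $0$. The map $H(\tau)=h_i(g_\tau a_i)$ on $O'$ is open and does not depend on $i$. No chart around $a_j$ is regular. So there are two different sheets such that the open sets
\[
O_\nu=\{\tau\in O':g_\tau a_j\in D'\text{ and $\sigma(g_\tau a_j)$ lies in sheet $\nu$}\},\qquad\nu=1,2,
\]
satisfy $H(O_1)\cap H(O_2)\ne\emptyset$. The set $O^*=\{\tau:g_\tau C\subset D\}$ is open and dense, so $H(O_\nu\cap O^*)$ is open and dense in $H(O_\nu)$. We can therefore choose $\tau_\nu\in O_\nu\cap O^*$ with $H(\tau_1)=H(\tau_2)$.

The sets $I_\nu=I(g_{\tau_\nu}C)$ are rich at $C$, and $\sigma(g_{\tau_\nu}a_i)$ lies in the sheet through $E_i(C,I_\nu)$. If $i\notin J$ and $O'$ was chosen small enough, the points $g_{\tau_1}a_i$ and $g_{\tau_2}a_i$ lie on one plaque of a regular chart. Consequently
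\begin{equation}\label{eq:glue}
E_i(C,I_1)=E_i(C,I_2)\ \text{ for }i\notin J,\qquad E_j(C,I_1)\ne E_j(C,I_2).
\end{equation}
In particular $I_1\ne I_2$, so $|I_1\cup I_2|>k\ge|J|$. Pick $i\in(I_1\cup I_2)\setminus J$. The two spaces at $a_i$ in \eqref{eq:glue} are equal and one of them is non-zero, so $i\in I_1\cap I_2$.

Let $h^1,h^2$ be the coordinates shared by $I_1$ and $I_2$ at $C$. Near $a_i$, the differentials $\rmd h_i^1$ and $\rmd h_i^2$ span the same sheet. Thus $h_i^1=\Phi\circ h_i^2$ for a smooth germ $\Phi$. The family given by $h^1$ on $I_1$ and by $\Phi\circ h^2$ on $I_2\setminus I_1$ is then shared by $I_1\cup I_2$. Hence $r(C,I_1\cup I_2)>r_0$, which contradicts the choice of $k$. We conclude that $Z=\emptyset$.

\emph{Step 6: conclusion.} Let $T$ be the closure of the open set $\{\sigma\ne0\}$. In a regular chart, $\{\sigma\neq0\}$ is dense in the union of the plaques which meet it, because $D'$ is dense. So $T$ is a union of plaques in every regular chart. These charts cover $M$, so $T$ is a union of leaves. For a cluster $C\subset D$, the $k$ points indexed by $I(C)$ are interior to $T$, and the other $n-k$ points lie outside $T$.
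\end{proof}

\begin{proof}[Proof of Theorem \ref{th:obs}]
\emph{Step 1: a function constant on leaves.} There is a smooth $f$ which is constant on the leaves of $\mathcal L$ and non-constant on some fibre $F$. This is clear if the leaves are points. Otherwise take $f=(\mathbf 1_T)^\eta$, with $\eta$ a probability density of small support. It is constant on leaves because $G$ permutes them, and it takes the values $0$ and $1$ on the cluster from Lemma \ref{lem:walls}.

Choose a cluster $C_0\subset F$. Since $F$ is connected, $f(F)$ is infinite. After replacing $f$ by $\prod_{a\in C_0}(f-f(a))^2$, we may assume that $f\ge0$, that $f=0$ on $C_0$, and that $f(x_1)>0$ for some $x_1\in F$.

\emph{Step 2: summing over clusters.} Put $\tilde f(x)=\sum_{a\in C}f(a)$, where $C$ is a cluster containing $x$. If $C'$ is another such cluster, Lemma \ref{lem:prox} and \eqref{eq:plaques} give $s\in S$ such that the points of $sC$ and $sC'$ are matched along leaves. The same then holds for $C$ and $C'$, so $\tilde f$ is well defined. It is constant on clusters. It is smooth, since $\tilde f(g_\tau x)=\sum_{a\in C}f(g_\tau a)$. Finally, $\tilde f=0$ on $C_0$ and $\tilde f(x_1)>0$.
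\end{proof}

\subsection{Random attractors}\label{sec:tower}
\begin{theorem}[Structure theorem]\label{th:tower}
For every stable system there is a tower \eqref{eq:tower} of degree $N(M)$ in which all maps are factors and every $Y_j\to M_{j-1}$ is synchronizing. In particular,
\[
\chi(M)=N(M)\prod_{j=1}^\ell\chi(F_j).
\]
\end{theorem}
\begin{proof}
Start with $M_0=\{\mathrm{pt}\}$. Suppose that we have a factor $p:M\to M_{j-1}$ with connected fibres. If the fibres are points, we stop. Otherwise let $\mathcal A$ be the space of smooth functions which are constant on the clusters of $p$. It is invariant under composition with $S$, so Lemma \ref{lem:quotient} gives a factor $M\to Y_j$.

Since $\mathcal A\supset p^*C^\infty(M_{j-1})$, the map $p$ induces a factor $Y_j\to M_{j-1}$. Its fibres are images of the fibres of $p$, hence connected. They have positive dimension by Theorem \ref{th:obs}. Every cluster maps to a point of $Y_j$, so this factor is synchronizing. Now split $M\to Y_j$ into a factor $M\to M_j$ with connected fibres and a covering $M_j\to Y_j$.

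The dimension increases at each step, so the process ends. Lemma \ref{lem:count} gives $N(M_j)=k_jN(M_{j-1})$. The Euler characteristic is multiplicative for fibre bundles, so $\chi(M_j)=k_j\chi(F_j)\chi(M_{j-1})$.
\end{proof}

For the converse we use a fibrewise version of the low-temperature argument for gradient systems in \cite{FGS17}. We also use that, when a linear cocycle preserves a subbundle, its top exponent is the larger of the top exponents on the subbundle and on the quotient \cite[Lemma 3.6]{FK83}.

\begin{theorem}[Every tower occurs]\label{th:realize}
If $M$ has a tower of degree $N$, then $M$ carries an elliptic SDE with $\Lambda<0$ and exactly $N$ attracting points.
\end{theorem}
\begin{proof}
An elliptic SDE lifts to a finite covering with the same exponents. By Lemma \ref{lem:count}, it remains to treat a bundle $Y\to B$ with connected fibres $F_b$ of positive dimension. Given an elliptic SDE on $B$ with negative exponents and stationary measure $\rho_B$, we construct one on $Y$ for which $Y\to B$ is a synchronizing factor.

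\emph{Step 1: the SDE.} Choose an embedding $f:Y\to\R^L$ whose component $f_1$ restricts, on one fibre $F_{b_0}$, to a Morse function with a single local minimum. Give $Y$ the induced metric, and let $\nabla^v$ and $\Delta^v$ be the fibrewise gradient and Laplacian. By the theorems of Sard and Fubini, some height function $\Psi=\langle\xi,f\rangle$ is Morse on $F_b$ for $\rho_B$-almost every $b$. Lift the vector fields of $B$ to $Y$ in any smooth way. Using new Brownian motions, add the terms
\[
-\beta\kappa\nabla^v\Psi\,\rmd t+\sqrt\beta\sum_i\nabla^vf_i\,\partial\tilde W^i_t,\qquad\beta,\kappa>0 .
\]
The resulting SDE is elliptic. The added terms have generator $\beta L^v$, where $L^v=\frac12\Delta^v-\kappa\nabla^v\Psi$.

\emph{Step 2: the exponent.} Let $\lambda(y)$ be the smallest eigenvalue of the fibrewise Hessian of $\Psi$, and let $\rho_\beta$ be the stationary measure. It\^o's formula for the logarithm of the length of a vertical tangent vector bounds the top vertical exponent by
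\begin{equation}\label{eq:vert}
c_0+\beta\Big(c_1-\kappa\int\lambda\,\rmd\rho_\beta\Big),
\end{equation}
with $c_0,c_1$ independent of $\beta$ and $\kappa$. Any weak limit of $\rho_\beta$ as $\beta\to\infty$ projects to $\rho_B$ and annihilates $L^vC^\infty(Y)$. Its conditional measures on the fibres are therefore proportional to $e^{-2\kappa\Psi}\,\rmd\mathrm{vol}$. As $\kappa\to\infty$, these concentrate at the minima of $\Psi|_{F_b}$, where $\lambda>0$ for almost every $b$. Fatou's lemma gives
\[
\liminf_{\kappa\to\infty}\lim_{\beta\to\infty}\int\lambda\,\rmd\rho_\beta>0 .
\]
Choosing first $\kappa$ and then $\beta$ large makes \eqref{eq:vert} negative. Hence $\Lambda<0$.

\emph{Step 3: synchronization.} The flow of $-\nabla^vf_1$ belongs to $G$ and attracts an open dense subset of $F_{b_0}$ to one point. By Lemma \ref{lem:moves}(a), applied to the fields $\nabla^vf_i$ on $F_{b_0}$, this subset contains a cluster. Since the clusters form a compact $G$-invariant subset of $Y^{(n)}$, we obtain $n=1$.
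\end{proof}

\begin{remark}[Sharpness]
A closed orientable surface is an $N$-fold cover of some surface whenever $N$ divides its Euler characteristic. On such surfaces, divisibility is therefore the only restriction on $N$. If $\chi(M)=\pm1$, as for $\R P^{2n}$, every stable system on $M$ synchronizes.
\end{remark}

\subsection{Spheres}\label{sec:spheres}
\begin{theorem}[Clusters on spheres]\label{th:spheres}
\leavevmode
\begin{itemize}
\item[(i)] A stable system on $\Sph^{2n}$ has $N\in\{1,2\}$. We have $N=2$ if and only if a smooth involution without fixed points preserves $V_0,\dots,V_m$. In that case $A(\omega)$ is an orbit of the involution.
\item[(ii)] For $n\ge2$ and any $N\ge1$, there is an SDE on $\Sph^{2n-1}$ with generator $\frac12\Delta$, exponent $\Lambda=-\min(4,N^2/2)$ and exactly $N$ attracting points.
\end{itemize}
\end{theorem}
On the circle, every $N$ is realized by harmonic noise \cite[Section 4.1]{Sha26}. To prove (ii), we put this noise on the Hopf fibres of a complex version of the RQF.

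\begin{proof}
\emph{Step 1: even dimension.} The tangent bundle of $\Sph^{2n}$ has no subbundle of intermediate rank. Otherwise its Euler class would be a product of classes in vanishing cohomology groups. So the submersion $\Sph^{2n}\to Y_1$ from Theorem \ref{th:tower} is a covering. Its degree is $N$ and divides $2$. If $N=2$, the deck transformation is the required involution. Conversely, such an involution defines a factor of degree two, and Lemma \ref{lem:count} applies.

\emph{Step 2: the model in odd dimension.} View $\Sph^{2n-1}$ as a subset of $\mathbb C^n$ and let $R$ be the vector field $z\mapsto\mathrm iz$. Put $H_t=(B_t+B_t^*)/\sqrt2$, where the real and imaginary parts of the entries of $B_t$ are independent standard Brownian motions. Let $p_\gamma$ run through the real and imaginary parts of the monomials $(N!/\alpha!)^{1/2}z^\alpha$ with $|\alpha|=N$. Then $\sum_\gamma p_\gamma(z)p_\gamma(w)=\mathrm{Re}\,(w^*z)^N$. With $W$ independent of $H$, consider
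\[
\rmd X_t=(I-X_tX_t^*)\,\partial H_t\,X_t+\sum_\gamma p_\gamma(X_t)R(X_t)\,\partial W_t^\gamma .
\]
The first term has unit covariance on $R^\perp$. The second has generator $\frac12R^2$, since $\sum p_\gamma^2=1$. So the generator differs from $\frac12\Delta$ by a vector field. This field is $U(n)$-invariant, hence a constant multiple of $R$. It is also invariant under complex conjugation, hence zero.

\emph{Step 3: the base.} The induced flow on $\mathbb CP^{n-1}$ is the action of the matrix process $\rmd\Gamma_t=\partial H_t\,\Gamma_t$, $\Gamma_0=I$. Let $z_1,\dots,z_k$ be linearly independent, and let $\Pi$ project orthogonally onto the span of the $\Gamma_tz_i$. Then $\rmd\Pi=(I-\Pi)\partial H\,\Pi+\Pi\,\partial H(I-\Pi)$, and
\[
\rmd\log|\Gamma_tz_1\wedge\dots\wedge\Gamma_tz_k|=\tr(\Pi\,\partial H)=\tr(\Pi\,\rmd H)+2k(n-k)\,\rmd t .
\]
Distances and tangent vectors in $\mathbb CP^{n-1}$ are measured by $|\Gamma z\wedge\Gamma w|/(|\Gamma z||\Gamma w|)$ and $|\Gamma z\wedge\Gamma w|/|\Gamma z|^2$. Both have exponential rate $4(n-2)-4(n-1)=-4$. So the base synchronizes, with exponent $-4$.

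\emph{Step 4: the fibres.} The first term of the SDE commutes with the circle action. A vertical tangent vector $v_tR$ therefore satisfies $\rmd\log|v_t|=\sum Rp_\gamma\,\partial W^\gamma$. The It\^o drift is $\frac12\sum p_\gamma R^2p_\gamma=-N^2/2$, which gives the value of $\Lambda$. The phase difference $\delta_t$ of two points in one fibre is a martingale with quadratic variation $2(1-\cos N\delta_t)\,\rmd t$. It stays between consecutive multiples of $2\pi/N$, and so it converges to one of them. By Lemma \ref{lem:count}, the factor $\Sph^{2n-1}/\Z_N$ has one attracting point, and the sphere has $N$.
\end{proof}

\subsection{Attractors and minimizers}\label{sec:grad}
For gradient flows the tower reduces to a single covering of a synchronizing system, so the behaviour of Section \ref{sec:example} cannot occur.

\begin{theorem}[Random gradient flows]\label{th:grad}
Let $f:M\to\R^m$ be a smooth immersion such that \eqref{eq:grad} is stable.
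\begin{itemize}
\item[(i)] For all $x,y$, almost surely $f(\varphi_tx)-f(\varphi_ty)\to0$. In particular, $N=1$ if $f$ is injective.
\item[(ii)] There is a factor $q:M\to Y$ which is a covering of degree $N$, such that $f=\bar f\circ q$ for an immersion $\bar f$, and $A(\omega)$ is a fibre of $q$.
\item[(iii)] If $M$ and $f$ are real analytic, then for almost every $\xi\in\R^m$ the set of global minimizers of $\langle\xi,f\rangle$ is a fibre of $q$.
\end{itemize}
\end{theorem}
\begin{proof}
We prove (i) by induction on the dimension. Theorem \ref{th:tower} gives a factor $p:M\to M_1$ with connected fibre $F$, possibly a point, and a covering $M_1\to Y_1$ with $N(Y_1)=1$. Here $\dim F<\dim M$.

\emph{Step 1: the factor splits the immersion.} The inverse metric is $\sum_i\nabla f_i\otimes\nabla f_i$. It projects to $M_1$ and $Y_1$, so both maps are Riemannian submersions. Let $\zeta_i$ be the one-form on $Y_1$ dual to the projection of $\nabla f_i$. We write $\zeta=(\zeta_i)$ also for its lift to $M_1$. If $\hat X$ is the horizontal lift of a vector field $X$ on $M_1$, then $\rmd f(\hat X)=\zeta(X)\circ p$. The vertical field $\Xi=[\hat X,\hat X']-\widehat{[X,X']}$ thus satisfies
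\[
\rmd f_i(\Xi)=\rmd\zeta_i(X,X')\circ p .
\]
The right side is constant on each fibre, and the left side vanishes where $f_i$ is maximal on that fibre. Hence $\rmd f(\Xi)=0$, and $\Xi=0$.

The horizontal distribution is therefore integrable. Parallel transport gives a covering $\pi:\tilde M_1\times F\to M$, where $\tilde M_1$ is the universal cover of $M_1$. The derivative of $f\circ\pi(y,z)$ in $y$ is $\zeta$, so
\[
f\circ\pi(y,z)=f'(y)+f''(z)
\]
for immersions $f'$ and $f''$. Horizontal and vertical vectors are orthogonal, so the images of $\rmd f'(y)$ and $\rmd f''(z)$ are orthogonal for all $y,z$; compare Moore's lemma \cite{Moo71}. The metric on $\tilde M_1\times F$ is then a product, and the lifted flow is the product of the flows \eqref{eq:grad} for $f'$ and $f''$.

\emph{Step 2: both parts synchronize.} Let $P$ project orthogonally onto the span of all images of $\rmd f'$. Then $\rmd(Pf)=p^*\zeta$, so $Pf$ is a function on $M_1$. Its average over the sheets of $M_1\to Y_1$ has the same differential. Thus $Pf$ is a function on $Y_1$, and it satisfies (i).

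The remaining part $(I-P)f\circ\pi$ equals $f''$ up to a constant. A small contracting ball in $M$ lifts to a contracting ball under the Riemannian covering $\pi$, and this projects to a contracting open set in $F$. So the flow of $f''$ is stable. Either $F$ is a point or the induction hypothesis applies, and (i) follows.

By (i), independence and stationarity, $f$ is constant on $A(\omega)$, hence on every member of $\K(M)$. By the construction of $Y_1$, the map $f$ factors through $Y=Y_1$. Since $f$ is an immersion, $q:M\to Y$ is a covering. Lemma \ref{lem:count} gives (ii).

\emph{Step 3: other self-intersections are negligible.} Let $f$ be analytic. The pairs $(x,y)$ with $f(x)=f(y)$ and $q(x)\ne q(y)$ form a compact set. Let $\Sigma\subset M$ be its projection, and suppose that $\Sigma$ has positive volume. Cover the set of pairs by finitely many products $U\times U'$ of small connected open sets with $q(U)\cap q(U')=\emptyset$. Choose them so that $f$ embeds $U'$ as the zero set of an analytic map defined on a neighbourhood of $f(U)$. For one such product, this map vanishes on a subset of $f(U)$ of positive volume, and hence $f(U)\subset f(U')$.

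The map $\iota=(f|_{U'})^{-1}\circ f$ on $U$ preserves $f$, the metric and the fields $\nabla f_i$. Fix $x\in U$ and put $y=\iota x$. Let $g=e^{t_1X_1}\cdots e^{t_kX_k}$, where the $X_j$ are constant linear combinations of the $\nabla f_i$. Then $f(gx)=f(gy)$ for small $t_j$, and for all $t_j$ by analyticity. The support theorem gives $f(\varphi_tx)=f(\varphi_ty)$ for all $t$. But $q(\varphi_tx)$ and $q(\varphi_ty)$ are distinct and approach each other, while $\bar f$ is locally injective on the compact manifold $Y$. This contradiction shows that $\Sigma$ is a null set.

\emph{Step 4: minimizers.} The concave function $\xi\mapsto\min\langle\xi,f\rangle$ is differentiable almost everywhere. At a point of differentiability, the minimum is attained at a single point of $f(M)$. If $x$ is a minimizer, then $\xi$ is normal to $f$ at $x$. The normal bundle has dimension $m$, so the vectors normal at points of $\Sigma$ form a null set in $\R^m$. For almost every $\xi$, the set of minimizers is thus $f^{-1}(f(x))$ with $x\notin\Sigma$, and this is a fibre of $q$.
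\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}
\subsection{Token clusters and local minima}
Consider tokens on $\Sph^{n-1}$ driven by a stable SDE of the form \eqref{eq:sde}. Theorem \ref{th:spheres} requires neither linearity nor isotropy. If $n$ is odd, no choice of smooth vector fields produces more than two permanent clusters. If $n$ is even, there is no bound. These statements concern infinite time and do not restrict metastable clusters.

Theorem \ref{th:grad} confirms the relation between attractors and minimizers observed in \cite{ES26}. It also shows that only global minimizers count: however many local minima the potentials have, they create no additional attracting points.

\subsection{Beyond stability}
Under (H1), the sample measures have no atoms when $\Lambda>0$ \cite{LY88}. The only finite attractors not covered here are therefore those with $\Lambda=0$ for which (H2) fails. In that case there are no open basins, and the proof of Lemma \ref{lem:walls} does not apply. We do not know whether $N$ still divides $\chi(M)$. Our argument also relies on the smooth family of moves in Lemma \ref{lem:moves}, so it leaves open the corresponding question for random products of finitely many diffeomorphisms.

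\end{document}
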